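# Phase Transition at Trainable Proportion $1/\log m$ for Two-Layer ReLU Networks on $\mathbb S^{d-1}$, $d\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a two-layer ReLU network of width $m$ on $\mathbb S^{d-1}$. A proportion $P$ of its neurons is trainable, and the others are frozen at a Gaussian initialization with bias scale $\tau\ge1$. He, Lao, Lu and Zhang bounded its squared $L_2$ error over the unit ball of the ReLU reproducing kernel Hilbert space (RKHS). Their bound has a transition at $P$ of order $1/\tau$. We locate the transition of the error itself. Fix $d\ge3$ and $\tau$, and let $\alpha=(d+2)/(d-1)$. For large $m$, with high probability, the error lies between constant multiples of
$$(\tau/m)^{\alpha}(1+\tau P\log m)^{-\alpha}\quad\text{and}\quad(\tau/m)^{\alpha}(1+\tau P\log m)^{-\beta},$$
where $\beta=\beta(d)>0$. Thus random features attain the order of the Kolmogorov width with no logarithmic loss. Trainable neurons chosen for the target improve this order if and only if $P\log m\to\infty$. The exact power of the logarithm above the threshold remains open.

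## 1. Introduction

Random features provide one linear space for all targets, while trainable neurons can be placed differently for each target. Partially trainable networks make it possible to compare these two resources within one model.

He, Lao, Lu and Zhang [1] study this model for biased ReLU neurons on the sphere. Their Theorem 4.3 bounds the worst-case squared error by a multiple of
$$\Big(\Big(P+\frac{1-P}{\kappa_0^*}\Big)\frac m{\log m}\Big)^{-\alpha},\qquad \kappa_0^*=\frac{4\sqrt2\,\tau(d+1)}d .\tag{1.1}$$
For $d=5$ and $\tau=10$, training $4.1\%$ of the neurons gives $90\%$ of the decrease of (1.1), at every width. They point out that this transition belongs to an upper bound. This leaves the following question.

> *Which trainable proportion is necessary and sufficient to improve the order of the true approximation error?*

For $d\ge3$, the threshold has order $1/(\tau\log m)$. It comes from the bias. A biased neuron has $d$ shape parameters, while its domain has dimension $d-1$. The extra parameter prevents random neurons from leaving harmful gaps. It also lets each trainable neuron cancel the sampling noise of about $\log m$ random ones.

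### 1.1. Main Results

All results assume that $d\ge3$ and $\tau\ge1$ are fixed and $m$ is large. Those involving frozen neurons hold with high probability.

**(i) Limits of Improvement.**

- *Lower bound.* Theorem 3.1 bounds the error below by a multiple of $(\tau/m)^\alpha(1+\tau P\log m)^{-\alpha}$. It allows unbounded weights and neurons that depend on the target.
- *Target-independent neurons.* The proof of (1.1) uses the same neurons for all targets. By Corollary 3.5, the optimal order for such constructions is (1.1) with the logarithm deleted.

**(ii) The Transition of the True Error.**

- *Sharp threshold.* Theorem 3.2 matches the lower bound when $P=O(1/\log m)$ and gives a smaller order when $P\log m\to\infty$. The proportion needed for $90\%$ of the gain is therefore $O(1/\log m)$.
- *Fully trainable networks.* Theorem 3.3 shows that they beat every $m$-dimensional linear space by a factor of order at least $(\log m)^{3/(d+2)}$ in squared error.

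### 1.2. Related Work

**Approximation Theory for Random Feature Methods.** The bound (1.1) extends Bach's operator method [2], whose logarithm comes from matrix concentration. A logarithm also appears in the uniform bounds of Liu, Mao and Xu [3] for random ReLU$^k$ features on Euclidean domains, and of Ming and Yu [4] for Fourier features. For $L_2$ recovery of $L_2$-Sobolev functions from independent point values it is necessary [5]. He and Tian [6] combine deterministic and random neurons for a target fixed in advance. Our bound at $P=0$ uses only independent neurons, is uniform over the ball, and has no logarithm.

**Approximation Theory for Feed-Forward Neural Networks.** On Euclidean domains, well-distributed fixed neurons attain the linear Sobolev rate, and the nonlinear lower bound in [3] is smaller by a logarithm. We show that on the sphere a power of the logarithm can actually be gained. Our lower bound adapts the sign-counting method of Warren [7] and Maiorov [8], so that only trainable neurons carry a logarithm. Most of our work goes into showing that its threshold is attained.

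**Probabilistic Tools.** We use Maurey's sampling method [9], level-set decompositions in the manner of Bourgain and Haviv–Regev [10], Marton's coupling [11], and a backward recursion as in online learning [12]. Logarithmic savings for Gaussian dictionaries are familiar from sparse regression codes [13]. Here the dictionary is deterministic and the target may depend on the frozen neurons. Dispersion estimates take the place of independence.

**Organization.** Section 2 describes the setting, Section 3 states the results, and Section 4 gives the two estimates behind the upper bounds. Section 5 concludes. The longer proofs are in the appendices.

## 2. Preliminaries and Problem Setting

**Notation.** Throughout, $d\ge3$ and $\alpha=(d+2)/(d-1)$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $d$. An event has *overwhelming probability* if it fails with probability at most $\exp(-m^c)$ for all $m\ge m_0(d,\tau)$. We use the same term with the sample size $M$ in place of $m$. Let $\mu$ be the uniform probability measure on $\mathbb S^{d-1}$. Norms, distances and inner products without subscripts are those of $L_2(\mu)$.

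### 2.1. Model Space: $P$-Trainable Neural Networks

Let $(\omega_i,b_i)$ be independent standard Gaussian vectors in $\mathbb R^{d+1}$. Let $V_j$ be the span of $(\omega_i\cdot x+\tau b_i)_+$ for $i\le j$. By homogeneity, this is the scaled spherical initialization of [1]. Let $\Sigma_n$ consist of all linear combinations of $n$ arbitrary biased ReLU neurons. For $P\in\{0,1/m,\dots,1\}$, the $P$-trainable class is $V_{(1-P)m}+\Sigma_{Pm}$.

### 2.2. Target Function Space and Approximation Task

Let $\mathcal H$ be the RKHS of biased ReLU features with parameters uniform on $\mathbb S^d$, and let $\mathcal B$ be its unit ball. Write $f_k$ for the component of $f$ in the space $\mathbb Y_k$ of spherical harmonics of degree $k$. Then $N_k=\dim\mathbb Y_k\asymp(k+1)^{d-2}$, and [1, Proposition 4.1] gives
$$\|f\|_{\mathcal H}^2\asymp\sum_k(k+1)^{d+2}\|f_k\|^2.\tag{2.1}$$
The error bounded in [1] and its normalized gain are
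$$\mathcal E_m(P)=\sup_{f\in\mathcal B}\operatorname{dist}^2\big(f,V_{(1-P)m}+\Sigma_{Pm}\big),\qquad G_m(P)=\frac{\mathcal E_m(0)-\mathcal E_m(P)}{\mathcal E_m(0)-\mathcal E_m(1)}.$$
The error is non-increasing in $P$.

### 2.3. Dual Approximation Strategy

Every neuron is either affine on the sphere or a positive multiple of
$$\psi_\theta(x)=(u\cdot x-\cos z)_+,\qquad\theta=(u,z)\in\mathbb S^{d-1}\times(0,\pi).$$
In the second case we call it *active*. For $Y\in\mathbb Y_k$ we have $\langle\psi_\theta,Y\rangle=\chi_k(z)Y(u)$. After rescaling, [1, Lemma C.3] states that
$$\chi_k(z)=\sin^{d+1}\!z\;Q_k(\cos z)\qquad(k\ge2),\tag{2.2}$$
where $Q_k$ is a polynomial of degree $k-2$. It also gives, uniformly on $I=[\pi/3,2\pi/3]$,
$$(k+1)^{\frac{d+2}2}\chi_k(z)=c_d\sin^{d/2}\!z\,\cos\Big(\big(k+\tfrac{d-2}2\big)z-\tfrac{(d+2)\pi}4\Big)+O\Big(\frac1{k+1}\Big).\tag{2.3}$$
Let $\lambda_k$ be the mean of $\chi_k^2$ over $I$. These formulas and $\chi_0,\chi_1>0$ imply $\lambda_k\asymp\max_I\chi_k^2\asymp(k+1)^{-d-2}$.

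Let $\nu$ be the uniform probability measure on $\Omega=\mathbb S^{d-1}\times I$, and write $\|\cdot\|_p$ for the $L_p(\nu)$ norm. Integrals are taken against $\nu$ unless stated otherwise. For $h\in L_2(\mu)$, put $\hat h(\theta)=\langle h,\psi_\theta\rangle$. Since $\|\hat h\|_2^2=\sum_k\lambda_k\|h_k\|^2$,
$$\sup_{f\in\mathcal B}\langle f,h\rangle\asymp\|\hat h\|_2,\qquad\sup_{z\in I}\int\hat h(u,z)^2\,d\mu(u)\lesssim\|\hat h\|_2^2.\tag{2.4}$$

Let $\mathcal X=\{X_1,\dots,X_N\}$ be a Poisson process of intensity $2M\nu$. Thus the $X_i$ are independent with law $\nu$, and $N$ is an independent Poisson variable with $\mathbb P(N<M)\le e^{-M/4}$. Put $V=\operatorname{span}\{\psi_X:X\in\mathcal X\}$. Then $h\perp V$ exactly when $\hat h$ vanishes on $\mathcal X$.

**Lemma 2.1 (Effective Sample).** *Let $M=\lfloor cm/\tau\rfloor$ with $c$ small. There is a coupling under which, with overwhelming probability, $V\subset V_{\lceil m/2\rceil}$ and at most $Cm/\tau$ of the first $m$ random neurons are active.*

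*Proof.* The threshold $t=-\tau b_i/|\omega_i|$ is independent of the uniform direction $\omega_i/|\omega_i|$. Its density is a constant times $\tau^{-1}(1+t^2/\tau^2)^{-(d+1)/2}$, which is $\asymp1/\tau$ on $[-1,1]$. So a neuron is active with probability $\lesssim1/\tau$, and its law contains $\nu$ as a mixture component of weight $\gtrsim1/\tau$. Chernoff bounds give the count of active neurons. They also give $N\le3M$ and at least $3M$ draws from this component among the first $\lceil m/2\rceil$. ∎

**Lemma 2.2 (Duality).** *Suppose that every $h\perp V$ satisfies $\|\hat h\|_\infty\le s\|h\|$ and $\langle f,h\rangle\le e\|h\|+\varrho\|\hat h\|_\infty$. Then $\operatorname{dist}(f,V+\Sigma_n)\le e+\varrho s/\sqrt n$.*

*Proof.* Let $\Pi$ be the projection onto $V^\perp$, and let $\mathcal C$ be the closed convex hull of $\{\pm\varrho\Pi\psi_\theta:\theta\in\Omega\}$. Its support function on $V^\perp$ is $\varrho\|\hat h\|_\infty$, so $\operatorname{dist}(\Pi f,\mathcal C)\le e$. The generators have norm at most $\varrho s$. Averaging $n$ independent draws from a convex combination of them has mean squared error at most $\varrho^2s^2/n$. ∎

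## 3. Main Approximation Results

### 3.1. Lower and Upper Bounds

**Theorem 3.1 (Lower Bound).** *Fix $d\ge3$ and $\tau\ge1$. With overwhelming probability, for all $P$,*
$$\mathcal E_m(P)\gtrsim(\tau/m)^\alpha(1+\tau P\log m)^{-\alpha}.$$

Thus $O(m/\log m)$ trainable neurons cannot improve on the order $m^{-\alpha}$. The next theorem shows that this order is attained, and that any larger order of trainable neurons improves it.

**Theorem 3.2 (Upper Bound).** *Fix $d\ge3$ and $\tau\ge1$. There is $\beta=\beta(d)>0$ such that, with overwhelming probability, for all $P$,*
$$\mathcal E_m(P)\lesssim(\tau/m)^\alpha(1+\tau P\log m)^{-\beta}.$$

At $P=1$ the error is deterministic, and we obtain an explicit exponent.

**Theorem 3.3 (Fully Trainable Networks).** *For $d\ge3$ and large $m$,*
$$(m\log m)^{-\alpha}\lesssim\mathcal E_m(1)\lesssim m^{-\alpha}(\log m)^{-3/(d+2)}.$$

For comparison, (2.1) shows that the squared Kolmogorov $m$-width of $\mathcal B$ has order $m^{-\alpha}$.

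### 3.2. Small-$P$ Phase Transition

Let $P_\varepsilon$ be the least proportion with $G_m(P)\ge1-\varepsilon$.

**Corollary 3.4 (Location of the Transition).** *Fix $d\ge3$ and $\tau\ge1$. For any sequence of proportions, $G_m(P_m)\to1$ in probability if and only if $P_m\log m\to\infty$. For fixed $\varepsilon\in(0,1)$, with probability tending to one,*
$$c\,\varepsilon^{-1/\alpha}-1\le\tau P_\varepsilon\log m\le C\varepsilon^{-1/\beta}.$$

*Proof.* Theorems 3.1 and 3.2 give $\mathcal E_m(1)/\mathcal E_m(0)\to0$. Hence, uniformly in $P$,
$$c(1+\tau P\log m)^{-\alpha}-o(1)\le1-G_m(P)\le C(1+\tau P\log m)^{-\beta}.$$
Both claims follow. ∎

This transition needs neurons that depend on the target.

**Corollary 3.5 (Target-Independent Neurons).** *Fix $d\ge3$ and $\tau\ge1$, and require the trainable hidden parameters to be the same for all $f\in\mathcal B$. With overwhelming probability, the optimal worst-case squared error is then $\asymp(Pm+m/\tau)^{-\alpha}$ for all $P$.*

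## 4. Analysis of Spherical Biased-ReLU Features

By (2.3), $\hat h$ behaves like a wave on the sphere with time variable $z$. The upper bounds follow from two properties of waves that vanish on $\mathcal X$.

**Proposition 4.1 (Sampling Without a Logarithm).** *With overwhelming probability, all $h\perp V$ satisfy*
$$\|\hat h\|_2\lesssim M^{-\alpha/2}\|h\|,\qquad\|\hat h\|_\infty\lesssim M^{(1-\alpha)/2}\|h\|.$$

**Proposition 4.2 (Residuals Have Large Peaks).** *There is $p=p(d)>0$ with the following property. For each $1\le\kappa\le\log M$, with overwhelming probability uniformly in $\kappa$, all $h\perp V$ satisfy*
$$\|\hat h\|_2\le(\kappa M)^{-\alpha/2}\|h\|+\frac{C\kappa^p}{\sqrt{\log M}}\|\hat h\|_\infty.$$

**Mechanism and Scope.** A wave of unit energy exceeds height $L$ on a set of measure at most $L^{-2}$, which contains about $ML^{-2}$ samples or fewer. Dispersion lets us describe the values of height $L$ with only $ML^{-2-c}$ bits. This power saving makes the sampling errors summable over dyadic heights and proves Proposition 4.1.

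For Proposition 4.2, we represent the sampling noise by its rare values of size $\sqrt{\log M}$. This divides its $L_1$ cost by $\sqrt{\log M}$. Lemma 2.2 turns that saving into a factor $\log M$ in the neuron count.

## 5. Discussion and Conclusions

For $d\ge3$, deleting the logarithm from (1.1) gives the true order exactly in the range $P=O(1/\log m)$. Beyond that range the error has smaller order than that of any linear method of the same width.

We have not determined the order above the threshold. The exponent $\beta$ from our proof is small, and the logarithmic exponents in Theorem 3.3 differ. The case $d=2$ is excluded because waves on the circle do not disperse. Finally, the results concern best approximation at large width. They make no prediction about gradient training at the widths tested in [1].

## Overview of the Appendices

- Appendix A proves the lower bound.
- Appendix B proves Propositions 4.1 and 4.2.
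- Appendix C deduces the upper bounds.

## A. Proof of the Lower Bound

We use Warren's theorem [7] in the following form: $q\ge r$ real polynomials of degree at most $\ell$ in $r$ variables realize at most $(8e\ell q/r)^r$ sign vectors in $\{-1,0,1\}^q$.

**Proof of Theorem 3.1.** Let $n=Pm$, and let $n_0\lesssim m/\tau$ be the number of active frozen neurons. Put $q=1+\lceil C_1n\log m\rceil$. Choose $R$ with $R^{d-1}\asymp n_0+q$ so that $\bigoplus_{2\le k\le R}\mathbb Y_k$ contains orthonormal functions $e_1,\dots,e_q$ orthogonal to the active frozen neurons. These functions are also orthogonal to all affine neurons.

Let $F$ be a network in the class. Apply (2.2) and absorb the powers of $\sin z$ into the output weights. This gives
$$\langle F,e_l\rangle=\sum_{j\le n}c_j\sum_{k=2}^RQ_k(t_j)\,(e_l)_k(u_j).$$
These are polynomials of degree at most $2R$ in the $(d+2)n$ variables $(c_j,t_j,u_j)$. For large $m$ they realize at most $\exp(Cn\log m)$ sign vectors, with $C$ independent of $C_1$. This count also holds when $n=0$.

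A uniform $s\in\{\pm1\}^q$ differs from a given vector in fewer than $q/4$ places with probability at most $e^{-q/8}$. For $C_1>8C$, some $s$ therefore differs from every realized vector in at least $q/4$ places.

By (2.1), $f=cR^{-(d+2)/2}q^{-1/2}\sum_ls_le_l$ lies in $\mathcal B$. Bessel's inequality gives, for every $F$,
$$\|f-F\|^2\gtrsim R^{-d-2}\gtrsim(n_0+1+n\log m)^{-\alpha}.$$
This proves the theorem. Taking $n_0=0$ and $n=m$ proves the lower bound in Theorem 3.3. ∎

## B. Proofs of the Main Results in Section 4

**Outline.** Subsection B.1 proves dispersion estimates, and B.2 uses them to encode large values. Subsection B.3 reduces sampling to the expected size of a martingale. Subsection B.4 gains a logarithm for that martingale, and B.5 combines the steps. Throughout, $a=1/(20d)$.

### B.1. Auxiliary Theoretical Preliminaries

For $D\ge1$, let $H=H_D$ be the space of transforms $\hat h$ with norm
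$$\|\hat h\|_H^2=\|\hat h\|_2^2+D^{-\alpha}\|h\|^2,$$
and let $\mathcal U$ be its unit ball. Its reproducing kernel is
$$K(\theta,\theta')=\sum_k\frac{N_k\chi_k(z)\chi_k(z')}{\lambda_k+D^{-\alpha}}P_k(u\cdot u'),$$
where $P_k$ is the Legendre polynomial in dimension $d$ with $P_k(1)=1$. Write $K_\theta=K(\theta,\cdot)$, and denote the integral operator on $L_2(\nu)$ by $K$ as well. It is a positive contraction, and
$$\|K_\theta\|_2^2\le K(\theta,\theta)\lesssim D,\qquad\langle K\phi,g\rangle_H=\int\phi g,\qquad\|K\phi\|_H=\|K^{1/2}\phi\|_2.\tag{B.1}$$
Let $A=A_D$ be the integral operator with kernel $K(\theta,\theta')^2/D$. By (B.1), its norm on every $L_p(\nu)$ is $\lesssim1$.

**Lemma B.1 (Dispersion).**

1. $\sup_\theta\|K_\theta\|_4^4\lesssim D^{3-10a}$.
2. *If $\sup_z\int|\phi(u,z)|\,d\mu(u)\lesssim1$, then* $\|A\phi\|_2\lesssim(1+\|\phi\|_2)^{1-20a}$.

*Proof.* Put $R=D^{1/(d-1)}$ and $\rho_k=\min\{1,(R/(k+1))^{d+2}\}$. Let $t$ be the angle between $u$ and $u'$. Its density is proportional to $\sin^{d-2}t$. The classical Jacobi bound [14, Theorem 7.32.2] and $d\ge3$ give
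$$|P_k(\cos t)|\lesssim\min\{1,((k+1)\sin t)^{-(d-2)/2}\}\le((k+1)\sin t)^{-1/2}.$$
Next, (2.3) implies $\int_I|\sum_kc_k(k+1)^{(d+2)/2}\chi_k|^2dz\lesssim\sum_kc_k^2$. Indeed, Parseval's identity handles the cosines and Cauchy–Schwarz handles the remainders. Hence
$$\int_IK(\theta,(u',z'))^2\,dz'\lesssim\sum_k\rho_k^2N_k^2P_k(\cos t)^2\lesssim D\sin^{2-d}t.\tag{B.2}$$

For item 1, (B.2) shows that $K_\theta^2$ has integral $\lesssim D\delta$ over $\{\sin t\le\delta\}$. Off this set, $|K_\theta|\lesssim\sum_k\rho_kN_k|P_k|\lesssim D(R\delta)^{-1/2}$. Thus $\|K_\theta\|_4^4\lesssim D^3(\delta+1/(R\delta))$. Take $\delta=R^{-1/2}$.

For item 2, the Funk–Hecke formula shows that $A$ preserves each space $\mathbb Y_k\otimes L_2(I)$. It acts on the second factor by the symmetric kernel $D^{-1}\int K^2P_k\,d\mu(u')$. By (B.2) and Schur's test, its norm there is
$$\lesssim\int_0^\pi|P_k(\cos t)|\,dt\lesssim(k+1)^{-1/2}.$$
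By the hypothesis on $\phi$, its projection onto degrees at most $k_0$ has norm $\lesssim k_0^{(d-1)/2}$. So $\|A\phi\|_2\lesssim k_0^{(d-1)/2}+k_0^{-1/2}\|\phi\|_2$. Take $k_0=(1+\|\phi\|_2)^{2/d}$. ∎

### B.2. Encoding Large Values

**Lemma B.2 (Entropy of Large Values).** *Let $\bar L=D^{1/(2+4a)}$. There is $L_*=L_*(d)\ge2$ such that the following hold.*

1. *Every $g\in\mathcal U$ satisfies $\int_{|g|>\bar L}g^2\lesssim D^{-a}$.*
2. *For $L_*\le L\le\bar L$, there is a family $\mathcal N_L$ with $\log|\mathcal N_L|\le DL^{-2-2a}$ such that every $g\in\mathcal U$ has some $v\in\mathcal N_L$ with $\nu\{|g-v|>L/4\}\le L^{-2-2a}$.*

*Proof.* **For item 1,** the set $B=\{|g|>\bar L\}$ has measure at most $D^{-1+2a}$. By (B.1), Schur's test and Hölder's inequality,
$$\int_Bg^2\le\|1_BK1_B\|_{\rm op}\le\sup_\theta\|K_\theta\|_4\,\nu(B)^{3/4}\lesssim D^{-a}.$$

**For item 2,** put $\ell=L/24$. Let $r\in H$ minimize
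$$\|g-r\|_H^2+L^{4a}\int(|r|-\ell)_+^2.$$
The first-order condition is $g=r+K\phi$, where $\phi=L^{4a}\operatorname{sign}(r)(|r|-\ell)_+$. Pairing it with $r$ gives
$$\ell\|\phi\|_1+L^{-4a}\|\phi\|_2^2=\langle g-r,r\rangle_H\le\|r\|_H-\|r\|_H^2.$$
Hence $\|r\|_H\le1$, $\ell\|\phi\|_1\le1$ and $\|\phi\|_2^2\le L^{4a}$. In particular, $\nu\{|r|>2\ell\}\lesssim L^{-2-4a}$.

The function $L^{-4a}\ell|\phi|$ is at most $r^2$ and has $L_2$ norm at most $\ell$. By (2.4) and Lemma B.1,
$$\|A(\ell|\phi|)\|_2\lesssim L^{1-16a}.$$

Let $Q$ be the law of $(\zeta,s)\in\Omega\times\{1,-1,0\}$ whose three densities are $\ell\phi_+$, $\ell\phi_-$ and $1-\ell\|\phi\|_1$. Draw $q=\lceil DL^{-2-4a}\rceil$ independent pairs and set $v=(q\ell)^{-1}\sum_is_iK_{\zeta_i}$. Then $\mathbb Ev=K\phi$. Expanding the fourth moment and using $L^2\le D$ gives
$$\mathbb E\|v-K\phi\|_4^4\lesssim\Big(\frac D{q\ell^2}\Big)^2\|A(\ell|\phi|)\|_2^2+\frac{D^{3-10a}}{q^3\ell^4}\lesssim L^{2-24a}+L^{2-8a}.$$
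Let $\mathcal A_g$ be the set of $q$-tuples for which $\nu\{|g-v|>3\ell\}\le CL^{-2-4a}$. For large $C$, Markov's inequality gives $Q^q(\mathcal A_g)\ge1/2$.

Now let $Q_0$ be the product of $\nu$ and the uniform law on $\{1,-1,0\}$. Then
$$\int(dQ/dQ_0)^2\,dQ_0\le3(\ell^2\|\phi\|_2^2+1)\le L^3.$$
Cauchy–Schwarz gives $Q_0^q(\mathcal A_g)\ge L^{-3q}/4$.

Let $\mathcal N_L\subset\mathcal U$ be a maximal family whose sets $\mathcal A_g$ are pairwise disjoint. It has at most $4L^{3q}$ members. Every $\mathcal A_g$ meets $\mathcal A_{g'}$ for some $g'\in\mathcal N_L$, and then $\nu\{|g-g'|>L/4\}\le2CL^{-2-4a}$. Since $q\le2DL^{-2-4a}$, both claims hold when $L_*$ is large. ∎

**Test Functions.** Fix $L_*\le L_0\le L^+\le\bar L$. Put $L_j=2^jL_0$, and let $J$ be the last index with $L_J\le L^+$. For each $g\in\mathcal U$, fix approximants $v_j\in\mathcal N_{L_j}$. For $j=J,\dots,0$, define
$$B_j=\{|v_j|>L_j/2\}\setminus\bigcup_{i>j}B_i,\qquad w_j=L_j\operatorname{sign}(v_j)1_{B_j}.$$
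We call $(w_J,\dots,w_0)$ the *code* of $g$ and put $w^g=\sum_jw_j$. We claim that
$$\|w^g\|_2\lesssim1,\qquad\int_{L_0<|g|\le L^+}g^2\le16\int w^gg+CL_0^{-a}.\tag{B.3}$$

Let $E_j=\{|g-v_j|>L_j/4\}$, so that $L_j^2\nu(E_j)\le L_j^{-2a}$. On $B_j\setminus E_j$ we have $w_jg\ge L_j^2/4$. This gives the first bound. Since $L_j\int_{E_j}|g|\le L_j^{-a}$, it also gives
$$\int w^gg\ge\tfrac14\|w^g\|_2^2-CL_0^{-a}.$$
On $\{L_j<|g|\le2L_j\}\setminus E_j$ we have $|w^g|\ge|g|/2$. Summing over $j$ proves the second bound.

### B.3. A Sampling Inequality

For a bounded function $w$ and fresh independent points $\zeta_1,\dots,\zeta_M$ with law $\nu$, put
$$\Xi(w)=Kw-\frac1M\sum_{i=1}^Mw(\zeta_i)K_{\zeta_i}.$$
The pairing $\langle\Xi(w),g\rangle_H$ is the Monte Carlo error for $\int wg$. It does not depend on $D$.

**Lemma B.3 (One-Sided Concentration).** *Let $|w|\le L$ and $s>0$, and let $U:H\to\mathbb R$ be convex and $1$-Lipschitz. With probability at least $1-e^{-s}$, there are $r_i\in[0,1]$ such that*
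$$U\Big(Kw-\frac1M\sum_{i=1}^Mr_iw(X_i)K_{X_i}\Big)\le\mathbb EU(\Xi(w))+L\sqrt{2s/M}.$$

*Proof.* Suppose the failure event has probability greater than $e^{-s}$, and condition $X=(X_1,\dots,X_M)$ on it. Let $q_i$ be the resulting density of $X_i$ given $X_{<i}$. The chain rule for relative entropy and the inequality $y\log y-y+1\ge\frac12(1-y)_+^2$ give
$$\sum_i\mathbb E\|(1-q_i)_+\|_2^2\le2s.$$

Put $r_i=\min\{1,1/q_i(X_i)\}$ and $\delta_i=\int(1-q_i)_+=\mathbb E[1-r_i\mid X_{<i}]$. Given $X$, choose the $\zeta_i$ independently. With probability $r_i$ let $\zeta_i=X_i$, and otherwise draw $\zeta_i$ with density $(1-q_i)_+/\delta_i$. Given $(X_{<i},\zeta_{<i})$, its density is $\min\{q_i,1\}+(1-q_i)_+=1$. So the $\zeta_i$ are independent with law $\nu$.

With the convention $0/0=0$,
$$\mathbb E[\Xi(w)\mid X]=Kw-\frac1M\sum_ir_iw(X_i)K_{X_i}-\frac1M\sum_i\frac{1-r_i}{\delta_i}K\big(w(1-q_i)_+\big).$$
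By (B.1), the last term has expected $H$-norm at most $L\sqrt{2s/M}$. Jensen's inequality shows that the asserted bound holds on average. This is impossible, since it fails almost surely under our conditioning. ∎

A *strategy* for a class $\mathcal G'\subset\mathcal U$ chooses $w_J$, observes a fresh copy of $\Xi(w_J)$, then chooses $w_{J-1}$, and so on. The final sequence must be the code of a member of $\mathcal G'$. The *complexity* of $\mathcal G'$ is the supremum over strategies of
$$\mathbb E\sup_{g\in\mathcal G'}\Big|\Big\langle\sum_j\Xi(w_j),g\Big\rangle_H\Big|.$$

**Lemma B.4 (Energy of Vanishing Functions).** *Assume $16D\le ML_0^2$. Let $\mathcal G\subset\mathcal U$ be a union of $n_1$ classes of complexity at most $\mathfrak R$, and assume $\mathbb E\sup_{\mathcal G}|\langle\Xi(1),g\rangle_H|\le\mathfrak R$. Outside an event of probability at most*
$$4n_1\exp\big(-D(L^+)^{-2-2a}\big)+2\exp(-ML_0^{-6}),$$
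*every $g\in\mathcal G$ vanishing on $\mathcal X$ satisfies*
$$\int_{|g|\le L^+}g^2\lesssim L_0(\mathfrak R+M^{-1/2})+\big(1+\sqrt{D/M}\big)L_0^{-a}.$$

*Proof.* **Small values.** The function $\Phi(y)=\min\{y^2,L_0^2\}$ is $2L_0$-Lipschitz. Symmetrization, contraction and desymmetrization [15] give
$$\mathbb E\sup_{g\in\mathcal G}\Big(\int\Phi(g)-\frac1M\sum_{i\le M}\Phi(g(X_i))\Big)\le4L_0(2\mathfrak R+M^{-1/2}).$$
By the bounded differences inequality, the supremum exceeds its mean by $1/L_0$ with probability at most $\exp(-2ML_0^{-6})$. On $\{N\ge M\}$ this controls $\int_{|g|\le L_0}g^2$.

**Large values.** Fix one of the classes, $\mathcal G'$. The initial segments of its codes form a finite tree. Put $s_j=4DL_j^{-2-2a}\le M/4$. By Lemma B.2, there are at most $e^{s_j/3}$ nodes $(w_J,\dots,w_j)$.

At a leaf $\mathbf p$, let $U_{\mathbf p}(\xi)=\sup_{\mathcal G'}|\langle\xi,g\rangle_H|$. At any other node, let
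$$U_{\mathbf p}(\xi)=\max_{\text{children }(\mathbf p,w)}\mathbb E\,U_{(\mathbf p,w)}(\xi+\Xi(w)).$$
These functions are convex and $1$-Lipschitz. Choosing a maximizing child at each step is a strategy, so $U_\varnothing(0)\le\mathfrak R$.

We now construct random vectors along the tree, starting from $\xi_\varnothing=0$. For a child $\mathbf p'=(\mathbf p,w_j)$, set
$$\xi_{\mathbf p'}=\xi_{\mathbf p}+Kw_j-\frac1M\sum_{X\in\mathcal X\cap B_j}r_Xw_j(X)K_X,$$
where the $r_X\in[0,1]$ are chosen measurably to minimize $U_{\mathbf p'}(\xi_{\mathbf p'})$.

The vector $\xi_{\mathbf p}$ depends only on the points in $\bigcup_{i>j}B_i$, so it is independent of $\mathcal X\cap B_j$. Condition on it, and view $\mathcal X\cap B_j$ as the restriction of a fresh Poisson process. Since $w_j$ vanishes off $B_j$, Lemma B.3 gives
$$U_{\mathbf p'}(\xi_{\mathbf p'})\le U_{\mathbf p}(\xi_{\mathbf p})+L_j\sqrt{2s_j/M},$$
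except with probability $e^{-s_j}+e^{-M/4}\le2e^{-s_j}$. The total failure probability over the tree is at most
$$\sum_j2e^{-2s_j/3}\le4\exp\big(-D(L^+)^{-2-2a}\big).$$

If $g\in\mathcal G'$ vanishes on $\mathcal X$ and has code $\mathbf p$, then
$$\int w^gg=\langle\xi_{\mathbf p},g\rangle_H\le U_{\mathbf p}(\xi_{\mathbf p})\le\mathfrak R+C\sqrt{D/M}\,L_0^{-a}.$$
Apply (B.3) and a union bound over the classes. ∎

### B.4. The Logarithmic Gain

In this subsection and the next, $\lessapprox$ hides a factor $(\log M)^C$. Put
$$[h]_D=\frac{\|\hat h\|_\infty}{\sqrt{\log M}}+D^{-\alpha/2}\|h\|.$$

**Lemma B.5 (Representation of Sampling Noise).** *Let $M\le D\lessapprox M$ and $T\lessapprox M$. Let $\zeta_1,\dots,\zeta_T$ be independent with law $\nu$. Let $\phi_i$ be functions determined by $\zeta_{<i}$ with $|\phi_i|\lessapprox1$, and put $W=M^{-1}\sum_i\phi_i^2$. Suppose that, almost surely,*
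$$\int W\lesssim1,\qquad\|AW-\sigma\|_2\le D^{-2a},$$
*where $\sigma\ge0$ is deterministic. Then for large $M$,*
$$\mathbb E\sup_{[h]_D\le1}\Big|\frac1M\sum_i\Big(\int\phi_i\hat h-\phi_i(\zeta_i)\hat h(\zeta_i)\Big)\Big|\lesssim\sqrt{D/M}.$$
*The hidden logarithmic factors affect only how large $M$ must be.*

*Proof.* Put $\Delta_i=M^{-1}(K\phi_i-\phi_i(\zeta_i)K_{\zeta_i})$ and $\xi=\sum_i\Delta_i$. The functional to be bounded is $\langle\xi,\hat h\rangle_H$. It differs from $\int\xi\hat h$ by at most $\|\xi\|_HD^{-\alpha/2}\|h\|$, and $\mathbb E\|\xi\|_H^2\lesssim D/M$. It therefore suffices to bound $\int\xi\hat h$.

**Exponential martingales.** The following definitions are pointwise on $\Omega$. The conditional variance of $\Delta_i$ is at most $v_i=DM^{-2}A(\phi_i^2)$. Put
$$\Gamma_i=\sum_{l\le i}v_l,\qquad\bar\Gamma=\frac DM(1+\sigma),\qquad\gamma=\Big(\frac{a\log D}{\bar\Gamma}\Big)^{1/2},\qquad\iota_i=1_{\{\Gamma_i\le\bar\Gamma\}}.$$
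The indicators $\iota_i$ are predictable and non-increasing. The hypotheses give $\int\sigma\lesssim1$, $\Gamma_T\lessapprox1$, $\gamma\lessapprox1$ and $\nu\{\Gamma_T>\bar\Gamma\}\le D^{-4a}$.

Let $Z_i^\pm=\prod_{l\le i}(1\pm\gamma\iota_l\Delta_l)$. Then
$$\mathbb E(Z_i^\pm)^2\le D^a,\qquad\mathbb E|Z_i^\pm|\le2.\tag{B.4}$$
The first bound holds because $(Z_i^\pm)^2\exp(-\gamma^2\sum_{l\le i}\iota_lv_l)$ is a supermartingale and $\sum_l\iota_lv_l\le\bar\Gamma$. For the second, use $|1+y|\le1+y+2y^4$ together with $\mathbb E[\Delta_i^4\mid\zeta_{<i}]\lessapprox M^{-1-10a}$, which follows from Lemma B.1.

Set $S_i=(Z_i^+-Z_i^-)/2$ and $F_i=(Z_i^++Z_i^-)/2-1$. Their increments are
$$S_i-S_{i-1}=\gamma\iota_i(1+F_{i-1})\Delta_i,\qquad F_i-F_{i-1}=\gamma\iota_iS_{i-1}\Delta_i.$$
Since $F_{i-1}=F_T$ whenever $\iota_i=0$,
$$\xi=\frac{S_T}\gamma+(1+F_T)\sum_i(1-\iota_i)\Delta_i-\sum_iF_{i-1}\Delta_i=:\xi_1+\xi_2-\xi_3.$$

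**The first two terms.** By (B.4) and Cauchy–Schwarz,
$$\mathbb E\|\xi_1\|_1\le2\int\gamma^{-1}\lesssim\sqrt{\frac D{M\log M}},$$
$$\mathbb E\|\xi_2\|_1\le D^{a/2}\Big(\mathbb E\int\Gamma_T1_{\{\Gamma_T>\bar\Gamma\}}\Big)^{1/2}\lessapprox D^{-3a/2}.$$

**The third term.** Any predictable bounded operator $B$ on $L_2(\nu)$ satisfies
$$\mathbb E\big[\|B\Delta_i\|_2^2\mid\zeta_{<i}\big]\lessapprox M^{-2}\int\|BK_\zeta\|_2^2\,d\nu(\zeta)=M^{-2}\|BK\|_{\rm HS}^2.\tag{B.5}$$
Write $\mathsf M_\phi$ for multiplication by $\phi$. Lemma B.1 gives $\|A\mathsf M_\phi\|_{\rm HS}^2\lesssim D^{1-10a}\|\phi\|_2^2$. Apply (B.5) to the orthogonal increments of $AF_i$ and use (B.4). The result is
$$\mathbb E\|AF_i\|_2^2\lessapprox TM^{-2}D^{1-10a}D^a\lessapprox D^{-9a}.$$
Since $\mathbb E\|F_i\|_2^2\le D^a$, it follows that
$$\mathbb E\|K^{1/2}\mathsf M_{F_i}K^{1/2}\|_{\rm HS}^2=D\,\mathbb E\int F_i\,AF_i\lessapprox D^{1-4a}.$$
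Applying (B.5) again, now with $B=K^{1/2}\mathsf M_{F_{i-1}}$, gives $\mathbb E\|K^{1/2}\xi_3\|_2^2\lessapprox D^{-4a}$.

Finally, $[h]_D\le1$ implies that $\|\hat h\|_\infty$ and $\|\hat h\|_H$ are both at most $\sqrt{\log M}$. By (B.1),
$$\Big|\int\xi\hat h\Big|\le\sqrt{\log M}\,\big(\|\xi_1\|_1+\|\xi_2\|_1+\|K^{1/2}\xi_3\|_2\big).$$
Taking expectations completes the proof. ∎

### B.5. Proofs of the Propositions

**Proof of Proposition 4.1.** Take $D=c_0M$, $L^+=\bar L$ and $\mathcal G=\mathcal U$, as a single class. For every strategy, martingale orthogonality, (B.1) and (B.3) give
$$\mathbb E\Big\|\sum_j\Xi(w_j)\Big\|_H^2\lesssim\frac DM\,\mathbb E\sum_j\|w_j\|_2^2\lesssim c_0.$$
The same bound holds for $\Xi(1)$. By Lemmas B.2 and B.4, with overwhelming probability every $g\in\mathcal U$ vanishing on $\mathcal X$ satisfies
$$\|g\|_2^2\lesssim L_0\sqrt{c_0}+L_0^{-a}+o(1).$$
Choose the constant $L_0$ large and then $c_0$ small, so that $\|g\|_2^2\le1/2$. By homogeneity, $\|\hat h\|_2^2\le D^{-\alpha}\|h\|^2$ for all $h\perp V$. The second claim follows from $\|\hat h\|_\infty^2\lesssim D\|\hat h\|_H^2$. ∎

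**Proof of Proposition 4.2.** We encode functions at the scale $D=\kappa M$ and estimate the noise at a finer scale $D'=\kappa'M$. For a large constant $C_2$, put
$$L_0=C_2\kappa^{1/a},\qquad\kappa'=(\kappa^\alpha L_0^4)^{1/(\alpha-1)},\qquad\eta=(\kappa/\kappa')^{\alpha/2}.$$
Then $\kappa'\lessapprox1$ and $\eta\sqrt{\kappa'}=L_0^{-2}$. Also $\eta\le1$, and $\eta$ is a constant times $\kappa^{-p}$ for some $p=p(d)>0$. Take
$$\mathcal G=\{g\in\mathcal U:\|g\|_\infty\le\eta\sqrt{\log M}\},\qquad L^+=\max\{L_0,\sqrt{\log M}\}.$$
Every $\hat h\in\mathcal G$ satisfies $[h]_{D'}\le2\eta$.

By Sudakov's inequality [15], the image of a ball of radius $r$ under a Hilbert–Schmidt operator $B$ is covered by $\exp(Cr^2\|B\|_{\rm HS}^2/\delta^2)$ balls of radius $\delta$. Here $\|(w^g)^2\|_2\lessapprox1$ and $\|A_{D'}\|_{\rm HS}^2\lesssim(D')^{1-10a}$. So for large $M$, $\mathcal G$ splits into at most $\exp(M^{1-a})$ classes, within each of which the functions $A_{D'}((w^g)^2)$ differ by at most $(D')^{-2a}$ in $L_2(\nu)$.

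For each class, let $\sigma$ be one of these functions. Any strategy for the class satisfies the hypotheses of Lemma B.5 at scale $D'$, with each $w_j$ repeated for $M$ steps. Indeed, $W=\sum_jw_j^2=(w^g)^2$ for a member $g$ of the class. The lemma also applies to the constant function $1$. We may therefore take
$$\mathfrak R\lesssim\eta\sqrt{\kappa'}=L_0^{-2}$$
in Lemma B.4. Since $L^+\lessapprox1$, its conclusion holds with overwhelming probability. Every $g\in\mathcal G$ vanishing on $\mathcal X$ then has
$$\|g\|_2^2\le C(L_0^{-1}+C_2^{-a})+o(1)<1/2,$$
provided $C_2$ is large.

Now let $h\perp V$ satisfy $\|\hat h\|_2>D^{-\alpha/2}\|h\|$. The function $g=\hat h/\|\hat h\|_H$ has $\|g\|_2^2>1/2$, so $g\notin\mathcal G$. Hence $\|\hat h\|_\infty>\eta\sqrt{\log M}\,\|\hat h\|_2$, as required. ∎

## C. Proofs of the Upper Bounds in Section 3

**Proof of Theorem 3.2.** Take $M\asymp m/\tau$ from Lemma 2.1. Put $n=\min\{Pm,\lfloor m/2\rfloor\}$ and $x=n\log M/M$. For large $m$ we have $x\asymp\tau P\log m$, and the network class contains $V+\Sigma_n$.

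Proposition 4.1 and (2.4) give $\sup_{\mathcal B}\operatorname{dist}^2(f,V)\lesssim M^{-\alpha}$. This settles the case $x\le1$.

For $x>1$, take $\kappa=x^{1/(2p+\alpha)}$, which is at most $\log M$ for large $m$. By (2.4) and Propositions 4.1 and 4.2, Lemma 2.2 applies to every $f\in\mathcal B$ with
$$s\lesssim M^{(1-\alpha)/2},\qquad e\lesssim(\kappa M)^{-\alpha/2},\qquad\varrho\lesssim\kappa^p/\sqrt{\log M}.$$
Consequently,
$$\mathcal E_m(P)\lesssim M^{-\alpha}\big(\kappa^{-\alpha}+\kappa^{2p}/x\big)\lesssim M^{-\alpha}x^{-\beta},\qquad\beta=\frac\alpha{2p+\alpha}.$$
A union bound covers the $m+1$ values of $P$. ∎

**Proof of Theorem 3.3.** The lower bound was proved in Appendix A. For the upper bound, fix $f\in\mathcal B$ and let $M=\lfloor m/4\rfloor$. By (2.4), there is $\phi$ with $\|\phi\|_2\lesssim1$ and $\langle f,h\rangle=\int\phi\hat h$ for all $h$. The truncation $w=\phi1_{\{|\phi|\le\log M\}}$ satisfies $\|\phi-w\|_1\lesssim1/\log M$.

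Let $\kappa=(\log M)^{1/\alpha}$. Apply Lemma B.5 with $D=\kappa M$, $T=M$, $\phi_i=w$, $\sigma=A(w^2)$ and $\zeta_i=X_i$. By Markov's inequality, some realization of $\mathcal X$ has $M\le N\le3M$, satisfies Proposition 4.1, and obeys
$$\langle f,h\rangle\lesssim\sqrt\kappa\,[h]_{\kappa M}\qquad\text{for all }h\perp V.$$
Since $V+\Sigma_M\subset\Sigma_m$, Lemma 2.2 gives
$$\operatorname{dist}^2(f,\Sigma_m)\lesssim M^{-\alpha}\Big(\kappa^{1-\alpha}+\frac\kappa{\log M}\Big)\lesssim m^{-\alpha}(\log m)^{-(1-1/\alpha)}.$$
Finally, $1-1/\alpha=3/(d+2)$. ∎

**Proof of Corollary 3.5.** By Lemma 2.1, the neurons span a space of dimension $\lesssim Pm+m/\tau$. The Kolmogorov width of $\mathcal B$ gives the lower bound. If $P\le1/\tau$, use $V_m$ and Theorem 3.2 at proportion zero. Otherwise take $M=\lfloor Pm/3\rfloor$, and choose as trainable neurons a realization of $\mathcal X$ with $N\le3M$ that satisfies Proposition 4.1. ∎
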